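# Self-Fulfilling Hedging Demand in Infinite-Horizon Mean-Variance Asset Allocation

Claude

*Autonomous unpublished manuscript*

### Sharp Uniqueness Criteria for a Nonlocal BSDE

**Abstract.** A running mean-variance (MV) objective, unlike a terminal one, still makes sense on an infinite horizon. We ask whether it then determines the equilibrium portfolio. The Sharpe ratio $\theta$ is bounded, the discount function $\eta$ is a bounded nonincreasing probability density with finite second moment and tail $k$, and policies depend on the market history but do not react to deviations. For constant $\theta$, the myopic policy is the only mean-square bounded equilibrium if and only if $\theta^2\int_0^\infty k^2<1$. Otherwise hedging demand becomes self-fulfilling: when $\eta>0$, every square-integrable policy on a bounded time interval extends to an equilibrium. For constant $\theta$ and exponential discounting at rate $\lambda$, we find the best equilibrium for the initial self among policies whose mean square grows at a rate below $\lambda$. It earns the fraction $\max\{\lambda,\theta^2\}/(\lambda+\theta^2)$ of the precommitment value, against $\lambda/(\lambda+\theta^2)$ for the myopic policy. Finally, bounded conditional risk selects exactly one equilibrium in every market with bounded $\theta$, complete or not, if and only if the renewal density of $\eta$ has total variation at most $\eta(0)$. This criterion holds under decreasing impatience, and the selected equilibrium is the limit of the finite-horizon ones.

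**Keywords** Mean-Variance Asset Allocation · Time Inconsistency · Infinite Horizon · Nonlocal Backward Stochastic Differential Equations · Renewal Theory

## 1 Introduction

The mean-variance (MV) criterion of Markowitz [16] is time-inconsistent: the precommitment policy of [21] ceases to be optimal once the investor reconsiders it. Following Strotz [19], one therefore looks for an equilibrium of the game among her successive selves. Basak and Chabakauri [3] showed that the equilibrium policy is the sum of a myopic demand and a hedging demand, the latter insuring against changes in anticipated gains. General theories and uniqueness results on a finite horizon are developed in [4, 8, 12].

Lei, Pun and Tang [15] recently added running MV objectives with general discounting. They characterize the hedging demand by a nonlocal backward stochastic differential equation (BSDE) and prove its well-posedness on a finite horizon. When investment opportunities are deterministic, their policy is purely myopic, whatever the discount function and the horizon [15, Theorem 3.2].

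A running objective needs no terminal date, so it also describes a perpetual investor such as an endowment. This raises a question that has no counterpart for the terminal criterion. *Once the terminal date is removed, must an investor with nothing to hedge still be myopic?*

We show that she need not be. Suppose she believes that her later selves will buy more stock after a price fall. A fall then raises her anticipated gains, which partly insures her present position, so she buys more today. Her own behavior may in turn be what her earlier selves believed. A terminal date unravels such beliefs. Without one, they survive when the Sharpe ratio is large relative to her impatience.

Indeterminacy is familiar in infinite-horizon saving problems [9, 13], where it comes from non-exponential discounting and from the reaction of later selves to inherited capital. Neither feature is needed here. Our mechanism is closer to that of linear rational expectations models [5]. Feedback equilibria for the MV criterion of wealth at a random time, which is a different objective, are studied in [14]. Existence of linear equilibria for infinite-horizon linear-quadratic problems with general discounting is studied in [22].

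Mathematically, the closest work is that of Hamaguchi [11]. Our equilibrium equation is a Type-II backward stochastic Volterra integral equation in the sense of Yong [20]. For such equations, [11, Theorems 3.7 and 3.9] give infinite-horizon well-posedness and finite-horizon approximation in weighted $L^2$ spaces under a smallness condition. We show that this condition is sharp for the MV problem, and our other results concern the region where it fails.

We make three contributions. First, for a constant Sharpe ratio we find the exact threshold for uniqueness, and we prove a folk theorem beyond it. Both conclusions extend to stochastic Sharpe ratios that stay strictly on one side of the threshold. Second, for a constant Sharpe ratio and exponential discounting, we compute the best equilibrium. It recovers at least half of the precommitment value, whereas the myopic share can be arbitrarily small. Third, we characterize the discount functions for which the nonlocal BSDE is well-posed, under bounded conditional risk, for *every* bounded Sharpe ratio.

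Section 2 formulates the game. Section 3 states the main results, and Section 4 applies them to common discount functions. Section 5 concludes. All proofs are in the appendix.

## 2 Game-Theoretic Formulation on an Infinite Horizon

Let $B$ and $B^\perp$ be independent Brownian motions with augmented filtration $\{\mathcal F_t\}$. Write $\mathbb E_t$ and $\mathbb V_t$ for the conditional mean and variance. All processes are progressively measurable and are identified when they agree $dt\otimes d\mathbb P$-a.e. The letter $N$ denotes a stochastic integral against $B^\perp$.

We take the bond as numéraire. The stock follows $dS_t/S_t=\sigma_t(\theta_t\,dt+dB_t)$, where $\sigma>0$ and the Sharpe ratio satisfies $|\theta|\le\bar\theta$ for a constant $\bar\theta$. The coefficients may depend on the whole history of $(B,B^\perp)$, so the market is in general incomplete. A policy $\pi$ is $\sigma$ times the amount held in the stock, and wealth satisfies
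$$dW_t=\pi_t(\theta_t\,dt+dB_t),\qquad W_0\in\mathbb R .$$

The discount function $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous, with $\int_0^\infty\eta=1$. Set
$$c:=\eta(0),\qquad k(x):=\int_x^\infty\eta(y)\,dy .$$
We fix a growth rate $\beta\ge0$ such that
$$\int_0^\infty(1+x^2)e^{\beta x}\eta(x)\,dx<\infty . \tag{2.1}$$
These assumptions stand throughout. The admissible policies form the space
$$\mathbb U_\beta:=\Big\{\pi:\ \sup_{t\ge0}e^{-\beta t}\,\mathbb E\int_t^{t+1}\pi_s^2\,ds<\infty\Big\}.$$
The basic case is $\beta=0$, and we call the elements of $\mathbb U_0$ *mean-square bounded*. The self at time $t$ evaluates
$$J_t(\pi):=\int_0^\infty\eta(x)\Big(\mathbb E_t[W_{t+x}-W_t]-\frac\gamma2\mathbb V_t[W_{t+x}]\Big)dx,\qquad\gamma>0 . \tag{2.2}$$
Up to the current wealth, this is the running objective of [15] with $T=\infty$ and a constant risk-return tradeoff. It is integrable because $\mathbb E W_x^2\le C(1+x)^2e^{\beta x}$.

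**Definition 2.1 (Equilibrium policy).** A policy $\pi\in\mathbb U_\beta$ is an *equilibrium* if, for every $t\ge0$ and every process $v$ with $\sup_s\mathbb E v_s^2<\infty$,
$$\mathbb E\Big[\big(J_t(\pi+v\mathbf 1_{[t,t+\varepsilon)})-J_t(\pi)\big)^+\Big]=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .$$

**Remark 2.2.** A deviation leaves the positions of later selves unchanged, as in [8, 12]. The same is true of the feedback equilibria in [3] and [15, Sect. 3], which do not depend on wealth. Our equilibria therefore involve no punishments. Our uniqueness statements do not cover feedback laws that react to wealth off the equilibrium path.

For $g\in\mathbb U_\beta$, choose a jointly measurable martingale representation
$$g_u=\mathbb E g_u+\int_0^uD_sg_u\,dB_s+\int_0^uD^\perp_sg_u\,dB^\perp_s ,$$
and define
$$Y[g]_t:=\mathbb E_t\int_t^\infty k(u-t)g_u\,du,\qquad (Hg)_t:=\int_t^\infty k(u-t)D_tg_u\,du .$$
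The *anticipated gain* $Y[\theta\pi]$ is the mean part of (2.2). We show in (A.1) that $H(\theta\pi)$ is its exposure to $B$.

**Lemma 2.3.** *A policy $\pi\in\mathbb U_\beta$ is an equilibrium if and only if*
$$\pi=\frac\theta\gamma-H(\theta\pi). \tag{2.3}$$

The two terms are the myopic demand and the hedging demand. In terms of $Y_s^\tau=\mathbb E_s[W_\tau-W_s]$, the policy (2.3) is governed by
$$dY^\tau_s=-\Big(\frac{\theta_s^2}\gamma-\theta_s\int_s^\infty\eta(\tau'-s)Z_s^{\tau'}d\tau'\Big)ds+Z^\tau_s\,dB_s+dN^\tau_s,\qquad Y^\tau_\tau=0 .$$
This is the nonlocal BSDE of [15, Sect. 3.2] without a terminal date.

Replacing $\theta$ by $\theta\mathbf 1_{[0,T]}$ in (2.3) gives the finite-horizon equation of [15], with running weight $\eta(\tau-s)$ and terminal weight $k(T-s)$. It has a unique square-integrable solution $\pi^T$, which vanishes after $T$; see the remark following (A.2).

## 3 MV Analysis: Multiplicity, Welfare and Selection

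### 3.1 The Threshold for Self-Fulfilling Hedging Demand

Patience enters through the number
$$K_\beta:=\int_0^\infty e^{\beta x}k(x)^2\,dx .$$
In particular, $K_0$ is the expected minimum of two independent horizons drawn from $\eta$.

**Theorem 3.1.**

*(i) If $\bar\theta^2K_\beta<1$, there is exactly one equilibrium in $\mathbb U_\beta$, and it belongs to $\mathbb U_0$.*

*(ii) Suppose that either*

* *(a) $|\theta|\ge\underline\theta$ for a constant $\underline\theta>0$ with $\underline\theta^2K_\beta>1$, or*
* *(b) $\theta$ is constant and $\theta^2K_\beta=1$.*

*Let $T>0$ satisfy $k(T)>0$. Then every process $\alpha$ with $\mathbb E\int_0^T\alpha_t^2\,dt<\infty$ coincides on $[0,T]$ with an equilibrium in $\mathbb U_\beta$. In case (a), this equilibrium can be chosen so that $\mathbb EW_t$ has any prescribed constant slope after $T$.*

*In particular, for constant $\theta$, the myopic policy $\theta/\gamma$ is the only equilibrium in $\mathbb U_\beta$ if and only if $\theta^2K_\beta<1$.*

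Part (i) is essentially the estimate of [11, Lemma 3.2], with a polynomial factor added to the weight. The new statement is (ii). When $\eta>0$, it says that the equilibrium condition places no restriction on behavior over any finite period. Even in the Black–Scholes market, the investor may chase trends or trade on the irrelevant signal $B^\perp$. In case (a), she may lose money on average forever.

The proof uses an explicit right inverse of $H$ to turn (2.3) into a forward Volterra equation. Its second moment is then controlled by a renewal equation, as in the stability theory of [2].

### 3.2 The Best Equilibrium under Exponential Discounting

We next ask whether any of the new equilibria are desirable. Let $\theta\neq0$ be constant and $\eta(x)=\lambda e^{-\lambda x}$. Condition (2.1) holds exactly when $\beta<\lambda$, so we work in $\mathbb U:=\bigcup_{0\le\beta<\lambda}\mathbb U_\beta$. The myopic policy gives every self the value $J^m:=\theta^2/(2\gamma\lambda)$.

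**Theorem 3.2.** *In this setting, the following hold.*

*(i) The precommitment value is $\max_{\pi\in\mathbb U}J_0(\pi)=(1+\theta^2/\lambda)J^m$.*

*(ii) If $\theta^2\le\lambda$, the myopic policy is the only equilibrium in $\mathbb U$.*

*(iii) If $\theta^2>\lambda$, the maximum of $J_0$ over the equilibria in $\mathbb U$ is $(\theta^2/\lambda)J^m$. It is attained only by $\pi^*=\theta/\gamma+R$, where*
$$dR_t=(\theta^2-\lambda)(\bar R-R_t)\,dt-\theta R_t\,dB_t,\qquad R_0=\bar R:=\frac{\theta(\theta^2-\lambda)}{\gamma\lambda}. \tag{3.1}$$
*Under this policy, the later selves obtain*
$$J_t(\pi^*)=\frac{\theta^2}\lambda J^m-\frac{\gamma\lambda\,(R_t-\bar R)^2}{2(\theta^2-\lambda)(2\theta^2-\lambda)} . \tag{3.2}$$

Thus, when $\theta^2>\lambda$, *the best equilibrium value and the myopic value add up to the precommitment value*. As $\theta^2/\lambda\to\infty$, the myopic share of that value tends to zero and the share of $\pi^*$ tends to one.

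For $\theta>0$, the hedging demand (3.1) is a Chan–Karolyi–Longstaff–Sanders (CKLS) process of elasticity one that rises when the stock falls. The policy $\pi^*$ is a time-homogeneous feedback on this factor, although the factor has no effect on returns.

### 3.3 Well-Posedness under Bounded Conditional Risk

By (3.2), some selves fare arbitrarily badly under $\pi^*$. This suggests asking for a risk bound that holds for every self in every state. We return to general $\theta$ and $\eta$, and say that $\pi$ has *bounded conditional risk* if it belongs to
$$\mathbb U_{\rm bmo}:=\Big\{\pi:\ \sup_{t\ge0}\Big\|\mathbb E_t\int_t^{t+1}\pi_s^2\,ds\Big\|_\infty<\infty\Big\}\subset\mathbb U_0 .$$

Whether this restores uniqueness depends on the *renewal density*
$$h:=\eta+\eta*\eta+\eta*\eta*\eta+\cdots,\qquad h(0)=c .$$
Let $\mathrm{TV}(h)$ be its total variation on $[0,\infty)$, and put
$$\mathcal E_{t,s}:=\exp\Big(-\int_t^s\theta_u\,dB_u-\frac12\int_t^s\theta_u^2\,du\Big).$$

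**Lemma 3.3.** *The measure $\nu:=-dh$ on $(0,\infty)$ has finite total variation $\|\nu\|=\mathrm{TV}(h)$, and $\nu((0,\infty))<c$. The map $\pi\mapsto Y[\theta\pi]$ is a bijection from the equilibria in $\mathbb U_{\rm bmo}$ onto the bounded solutions of*
$$Y_t=\mathbb E_t\int_t^\infty e^{-c(s-t)}\mathcal E_{t,s}\Big(\frac{\theta_s^2}\gamma+\int Y_{s+x}\,\nu(dx)\Big)ds . \tag{3.3}$$

The lemma reduces the nonlocal system to one anticipated BSDE in the sense of [17]. It rests on the fact that $\delta_0+h\,dx$ is the resolvent of the first kind of $k$, a device used for forward Volterra equations in [1]. Under exponential discounting, $\nu=0$. Then (3.3) is a discounted version of the hedge-neutral formula of [3], and uniqueness is the Girsanov argument of [6].

In general, iterating (3.3) alternates between periods in which $B$ has drift $-\theta$ and periods in which it has none. The latter are weighted by the signed measure $\nu$. One might expect cancellations between the signs to help. The next lemma shows that they disappear for large $\theta$, because the periods can then be read off the path of $B$.

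Let $L^1$ be the space of complex-valued processes with $\|X\|:=\mathbb E\int_0^\infty|X_t|\,dt<\infty$, extended by zero to $t<0$. Define
$$(\mathcal GX)_t:=\int_0^te^{-c(t-s)}\mathcal E_{s,t}X_s\,ds,\qquad(\mathcal CX)_t:=\int X_{t-x}\,\nu(dx),\qquad\Lambda:=\frac{\|\nu\|}c .$$
Clearly $\|\mathcal G\|\le1/c$ and $\|\mathcal C\|\le\|\nu\|$.

**Lemma 3.4.** *For every $\varepsilon>0$ there is $\theta_0$ such that, for every constant $\theta$ with $|\theta|\ge\theta_0$,*
$$\|\mathcal G\mathcal C\mathcal GX\|\ge\Lambda\|\mathcal GX\|-\varepsilon\|X\|\qquad\text{for all }X\in L^1 .$$

These two lemmas lead to an exact criterion.

**Theorem 3.5.**

*(i) If $\mathrm{TV}(h)\le\eta(0)$, then for every bounded process $\theta$ there is exactly one equilibrium $\pi$ in $\mathbb U_{\rm bmo}$. Moreover, for every $T_0$,*
$$\lim_{T\to\infty}\mathbb E\int_0^{T_0}|\pi^T_t-\pi_t|^2\,dt=0 .$$

*(ii) If $\mathrm{TV}(h)>\eta(0)$, then for every constant $\theta$ with $|\theta|$ sufficiently large there are infinitely many equilibria in $\mathbb U_{\rm bmo}$.*

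Decreasing impatience corresponds to log-convexity of the discount function [18]. It falls under (i), and the selected equilibrium then has a welfare characterization.

**Corollary 3.6.** *If $\eta$ is positive and log-convex, then $\mathrm{TV}(h)\le\eta(0)$. If in addition $\int_0^\infty k^2/\eta<\infty$, the equilibrium of Theorem 3.5(i) is the only equilibrium in $\mathbb U_\beta$ for which some constant $C$ satisfies $J_t\ge-C$ a.s. for all $t$.*

## 4 Examples

**I. Exponential discounting.** Here $h\equiv\lambda$ and $K_\beta=1/(2\lambda-\beta)$. For constant $\theta$, non-myopic mean-square bounded equilibria exist exactly when $\theta^2\ge2\lambda$. With an annual Sharpe ratio of $0.4$, this means a discount rate of at most $8\%$. For the same Sharpe ratio, Theorem 3.2 gives the following shares of the precommitment value.

| $\lambda$ | 0.16 | 0.08 | 0.04 | 0.02 |
|---|---|---|---|---|
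| Myopic policy | 1/2 | 1/3 | 1/5 | 1/9 |
| Best equilibrium in $\mathbb U$ | 1/2 | 2/3 | 4/5 | 8/9 |

The gain is not confined to the first self. If $\theta^2>2\lambda$, then $\mathbb V[R_t]\le\theta^2\bar R^2/(\theta^2-2\lambda)$ by (A.6). For $\lambda=0.04$, formula (3.2) therefore gives $\mathbb EJ_t(\pi^*)>3J^m$ for all $t$.

**II. Generalized hyperbolic discounting.** Let $\eta(x)=ab(1+ax)^{-b-1}$ with $a>0$ and $b>2$. For constant $\theta$, uniqueness in $\mathbb U_0$ holds exactly when $\theta^2<a(2b-1)$. Both hypotheses of Corollary 3.6 are satisfied, so bounded conditional risk selects one equilibrium for every bounded $\theta$.

**III. Increasing impatience.** For $\eta(x)=\frac12(1+x)e^{-x}$, Laplace transforms give $h(x)=\frac23-\frac16e^{-3x/2}$. Hence $\mathrm{TV}(h)=\frac16<\eta(0)$, and Theorem 3.5(i) applies although $\eta$ is not log-convex.

For a rolling evaluation window $\eta=L^{-1}\mathbf 1_{[0,L)}$, we have $h(x)=L^{-1}e^{x/L}$ on $[0,L)$. Hence $\mathrm{TV}(h)\ge(e-1)/L>\eta(0)$. In a Black–Scholes market with a large Sharpe ratio, such an investor has infinitely many equilibria with bounded conditional risk.

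## 5 Concluding Remarks

With a constant Sharpe ratio and a finite horizon, the discount function has no influence on the equilibrium MV policy. On an infinite horizon it matters in two ways. The number $K_\beta$ decides whether hedging demand can be self-fulfilling. The variation of the renewal density decides whether this can happen with bounded conditional risk at large Sharpe ratios.

Our results require a bounded Sharpe ratio. Among the CKLS models of [15, Sect. 3.4], they cover elasticity $p=1$, where the Sharpe ratio is constant, but not $p<1$. We have also not determined the best equilibrium under non-exponential discounting, or the smallest Sharpe ratio for which Theorem 3.5(ii) holds.

## A Proofs of Statements

We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $C$ for a constant that may change from line to line. By (2.1), $k(x)\le Ce^{-\beta x}/(1+x^2)$. For $g\in\mathbb U_\beta$, Minkowski's inequality gives
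$$\Big(\mathbb E\int_0^T|(Hg)_s|^2ds\Big)^{1/2}\le\int_0^\infty k\big((u-T)^+\big)\|g_u\|_2\,du<\infty .$$

For fixed $u$, the process $t\mapsto k(u-t)\mathbb E_t[g_u]\mathbf 1_{\{t<u\}}$ has drift $\eta(u-t)\mathbb E_tg_u$ and $B$-integrand $k(u-t)D_tg_u$ before time $u$. It jumps by $-g_u$ at time $u$. Integrating in $u$ by the stochastic Fubini theorem, we see that $Y[g]$ has a continuous version with
$$dY[g]_t=\Big(\mathbb E_t\int_0^\infty\eta(x)g_{t+x}\,dx-g_t\Big)dt+(Hg)_t\,dB_t+dN_t . \tag{A.1}$$
Both martingale terms are square-integrable on bounded intervals.

Next, let $w>0$ satisfy $w(x+y)\le w(x)w(y)$ and $K^w:=\int_0^\infty k^2w<\infty$. By Cauchy–Schwarz,
$$|(Hg)_s|^2\le K^w\int_s^\infty\frac{|D_sg_u|^2}{w(u-s)}\,du .$$
Since $\mathbb E\int_0^u|D_sg_u|^2ds\le\mathbb Eg_u^2$, it follows that for every $t\ge0$,
$$\|Hg\|_{w,t}^2\le K^w\|g\|_{w,t}^2,\qquad\text{where }\ \|g\|^2_{w,t}:=\mathbb E\int_t^\infty\frac{g_s^2}{w(s-t)}\,ds . \tag{A.2}$$
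In particular, $Hg$ is defined whenever $\|g\|_{w,0}<\infty$. Taking $w(x)=e^{-bx}$ with $b>\bar\theta^2$ makes the finite-horizon equation a contraction on processes that vanish after $T$. This defines $\pi^T$.

### Proof of Lemma 2.3

Fix $t$, $v$ and $\varepsilon\le1$, and put $g=\theta\pi$. The deviation adds $G_x:=\int_t^{t+(x\wedge\varepsilon)}v_s(\theta_s\,ds+dB_s)$ to $W_{t+x}$. It therefore changes $J_t$ by
$$\Delta=\int_0^\infty\eta(x)\Big(\mathbb E_tG_x-\gamma\,\mathrm{Cov}_t(W_{t+x},G_x)-\frac\gamma2\mathbb V_tG_x\Big)dx .$$
Error terms for $\Delta$ are measured in $L^1(\Omega)$. Write $G_\varepsilon=A+M$ for the Lebesgue and Itô parts. Then $\|A\|_2=O(\varepsilon)$ and $\sup_x\|G_x\|_2=O(\varepsilon^{1/2})$.

Replacing $G_x$ by $G_\varepsilon$ affects only $x<\varepsilon$, and so costs $O(\varepsilon^{3/2})$. Hence
$$\Delta=\mathbb E_tA-\gamma\,\mathrm{Cov}_t(\Xi,A+M)-\frac\gamma2\mathbb E_t\int_t^{t+\varepsilon}v_s^2\,ds+o(\varepsilon),$$
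where
$$\Xi:=\int_0^\infty\eta(x)(W_{t+x}-W_t)\,dx=\int_t^\infty k(u-t)(g_u\,du+\pi_u\,dB_u)\in L^2(\Omega).$$
As $A$ is $\mathcal F_{t+\varepsilon}$-measurable,
$$\mathbb E|\mathrm{Cov}_t(\Xi,A)|\le\|\mathbb E_{t+\varepsilon}\Xi-\mathbb E_t\Xi\|_2\,\|A\|_2=o(\varepsilon).$$
Also $\mathrm{Cov}_t(\Xi,M)=\mathbb E_t\int_t^{t+\varepsilon}v_s\zeta_s\,ds$, with
$$\zeta_s=k(s-t)\pi_s+\int_s^\infty k(u-t)D_sg_u\,du .$$
For $s\in[t,t+\varepsilon]$ and $u\ge s$, we have $0\le k(u-s)-k(u-t)\le\varepsilon\,\eta((u-t-1)^+)$. By Minkowski's inequality, $\zeta-\pi-Hg$ has norm $O(\varepsilon)$ in $L^2([t,t+\varepsilon]\times\Omega)$. With $d:=\theta/\gamma-\pi-Hg$, we conclude that
$$\Delta=\gamma\,\mathbb E_t\int_t^{t+\varepsilon}\Big(v_sd_s-\frac12v_s^2\Big)ds+o(\varepsilon).$$

If $d=0$, then $\pi$ is an equilibrium. Conversely, if $\pi$ is an equilibrium, take $v=d\mathbf 1_{\{|d|\le n\}}$. Then $\varepsilon^{-1}\int_t^{t+\varepsilon}\mathbb Ev_s^2\,ds\to0$ for all $t$ and $n$, and Lebesgue's differentiation theorem gives $d=0$. ∎

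### Proof of Theorem 3.1

**(i)** Take $w(x)=e^{\beta x}(1+\varepsilon x)^2$. By dominated convergence, $\bar\theta^2K^w<1$ for small $\varepsilon>0$. By (A.2), the right-hand side of (2.3) is a contraction on the space $\{\|\pi\|_{w,0}<\infty\}$, which contains $\mathbb U_\beta$. Its fixed point has $\|\pi\|^2_{w,t}\le w(t)\|\pi\|_{w,0}^2<\infty$, so (A.2) also yields
$$\big(1-\bar\theta\sqrt{K^w}\big)\|\pi\|_{w,t}\le\frac{\bar\theta}\gamma\Big(\int_0^\infty\frac{dx}{w(x)}\Big)^{1/2}\qquad\text{for all }t .$$
Thus $\pi\in\mathbb U_0$.

**(ii) (Construction)** For $s\le T$, define
$$\psi_s:=\frac{\theta_s/\gamma-\alpha_s-\int_s^Tk(u-s)D_s(\theta_u\alpha_u)\,du}{\int_T^{T+1}k(u-s)\,du},\qquad\xi:=\int_0^T\psi_s\,dB_s .$$
The denominator is at least $\int_T^{T+1}k>0$, so $\xi\in L^2(\Omega)$. Let $f$ be any real number in case (a), and let $f=\theta^2/\gamma$ in case (b).

Set $\pi=\alpha$ on $[0,T]$. For $u>T$, set $\pi_u=\theta_u/\gamma-d_u$, where $d$ solves
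$$\frac{\theta_u^2}\gamma-\theta_ud_u=f+\xi\mathbf 1_{(T,T+1]}(u)+\frac1{K_\beta}\int_T^ue^{\beta(u-s)}k(u-s)d_s\,dB_s . \tag{A.3}$$
Since $1/\theta$ is bounded, this is a linear forward Volterra equation with locally bounded coefficients. Picard iteration gives a solution with $\mathbb Ed_u^2$ locally bounded.

**(Admissibility)** Put $m(u)=e^{-\beta u}\mathbb Ed_u^2$ for $u>T$, and $m(u)=0$ otherwise. Let $q(x)=e^{\beta x}k(x)^2/K_\beta$, a probability density. By Itô's isometry, the last term of (A.3) has second moment $e^{\beta u}(q*m)(u)/K_\beta$.

In case (a), Young's inequality gives
$$m\le C_\varepsilon+\frac{1+\varepsilon}{\underline\theta^2K_\beta}\,q*m .$$
The coefficient is below one for small $\varepsilon$, so $m$ is bounded.

In case (b), $\xi$ is orthogonal to the stochastic integral. Hence $m=F+q*m$, where $F$ is bounded and supported in $[T,T+1]$. Thus $m=\mu*F$ with $\mu=\sum_{n\ge0}q^{*n}$. A renewal measure satisfies $\mu([x,x+1])\le\mu([0,1])<\infty$, so $m$ is again bounded. In both cases $\pi\in\mathbb U_\beta$.

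**(Equilibrium property)** Let $g=\theta\pi$, so that (A.3) is a formula for $g_u$ when $u>T$. For $T<s<u$ it gives
$$D_sg_u=K_\beta^{-1}e^{\beta(u-s)}k(u-s)d_s ,$$
and hence $(Hg)_s=d_s=\theta_s/\gamma-\pi_s$. For $s<T<u$ it gives $D_sg_u=\psi_s\mathbf 1_{(T,T+1]}(u)$. By the choice of $\psi$, this yields $(Hg)_s=\theta_s/\gamma-\alpha_s$. So (2.3) holds. Finally, $\frac d{du}\mathbb EW_u=\mathbb Eg_u=f$ for $u>T$.

For constant $\theta$, the myopic policy solves (2.3) because $H$ annihilates deterministic functions. The last assertion follows. ∎

### Proof of Theorem 3.2

Write $\langle f\rangle:=\int_0^\infty\lambda e^{-\lambda t}f(t)\,dt$. If $f$ is absolutely continuous with $f(0)=0$ and $\langle|f'|\rangle<\infty$, then
$$\langle f'\rangle=\lambda\langle f\rangle . \tag{A.4}$$
The integrability condition holds in each use below because $\beta<\lambda$.

**(i)** Itô's formula gives
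$$(\mathbb VW)'=2\theta\,\mathrm{Cov}(W,\pi)+\mathbb E\pi^2=-\theta^2\mathbb VW+\mathbb V[\pi+\theta W]+(\mathbb E\pi)^2 .$$
By (A.4),
$$J_0(\pi)=\frac\theta\lambda\langle\mathbb E\pi\rangle-\frac{\gamma}{2(\lambda+\theta^2)}\big\langle(\mathbb E\pi)^2+\mathbb V[\pi+\theta W]\big\rangle\le\frac{\theta^2(\lambda+\theta^2)}{2\gamma\lambda^2}.$$
Equality holds for $\pi=m-\theta(W-\mathbb EW)$ with $m=\theta(\lambda+\theta^2)/(\gamma\lambda)$. This policy lies in $\mathbb U_0$, because $\mathbb VW\le m^2/\theta^2$.

**(ii)** For all $\beta<\lambda$ we have $\theta^2K_\beta=\theta^2/(2\lambda-\beta)<1$, so Theorem 3.1(i) applies.

**(iii) (Upper bound)** Let $\pi=\theta/\gamma+p$ be an equilibrium, so that $p=-H(\theta p)$. Put
$$y=Y[\theta p],\qquad X_t=\int_0^tp_s(\theta\,ds+dB_s),\qquad U=X+y .$$
By (A.1),
$$dy=(\lambda y-\theta p)\,dt-p\,dB+dN,\qquad dU=\lambda y\,dt+dN .$$
With $n(t)=\mathbb EN_t^2$, Itô's formula gives
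$$\begin{aligned}\mathrm{Cov}(U,B)'&=\lambda\,\mathrm{Cov}(y,B),\\(\mathbb VU)'&=2\lambda\,\mathrm{Cov}(U,y)+n',\\(\mathbb Vy)'&=(2\lambda-\theta^2)\mathbb Vy+\mathbb V[p-\theta y]+(\mathbb Ep)^2+n'.\end{aligned}$$
Applying (A.4) to each line and using $X=U-y$, we obtain
$$\begin{aligned}\langle\mathrm{Cov}(X,B)\rangle&=0,\\\langle\mathbb VX\rangle&=\langle\mathbb Vy\rangle+\langle n\rangle,\\(\theta^2-\lambda)\langle\mathbb Vy\rangle&=\big\langle(\mathbb Ep)^2+\mathbb V[p-\theta y]+\lambda n\big\rangle .\end{aligned}$$
Since $W_t-W_0=(\theta/\gamma)(\theta t+B_t)+X_t$, the first identity gives
$$J_0(\pi)=J^m+\frac\theta\lambda\langle\mathbb Ep\rangle-\frac\gamma2\langle\mathbb VX\rangle .$$
Inserting the other two and completing the square, we find
$$J_0(\pi)=\frac{\theta^2}\lambda J^m-\frac\gamma{2(\theta^2-\lambda)}\Big\langle(\mathbb Ep-\bar R)^2+\mathbb V[p-\theta y]+\theta^2n\Big\rangle . \tag{A.5}$$

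This proves the upper bound. Equality forces $N=0$, $\mathbb Ep=\bar R$, and $p-\theta y$ deterministic. Then $\mathbb Ey=y_0=\theta\bar R/\lambda$, and so $p=\bar R+\theta(y-y_0)$. Substituting this into the equation for $y$ shows that $p$ solves (3.1).

**(Attainment)** Let $R$ solve the SDE in (3.1) from any deterministic initial value. Then $\mathbb ER_t=\bar R+(R_0-\bar R)e^{-(\theta^2-\lambda)t}$ and
$$(\mathbb VR)'=(2\lambda-\theta^2)\mathbb VR+\theta^2(\mathbb ER)^2 . \tag{A.6}$$
Since $2\lambda-\theta^2<\lambda$, we have $R\in\mathbb U$. Moreover, $D_sR_u=-\theta e^{-(\theta^2-\lambda)(u-s)}R_s$, which gives $H(\theta R)=-R$. So $\theta/\gamma+R$ is an equilibrium.

For this equilibrium, $y=\theta\bar R/\lambda+(R-\bar R)/\theta$ and $N=0$. The bracket in (A.5) therefore equals $\lambda(R_0-\bar R)^2/(2\theta^2-\lambda)$. Taking $R_0=\bar R$ gives attainment, and the Markov property gives (3.2). ∎

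### Proof of Lemma 3.3

**(The measure $\nu$)** Hats denote Laplace transforms. We use the Paley–Wiener theorem [10, Chap. 2, Theorem 4.1]: if $a\in L^1(\mathbb R_+)$ and $1+\hat a$ has no zero in $\{\operatorname{Re}z\ge0\}$, then $1/(1+\hat a)=1-\hat\ell$ for some $\ell\in L^1(\mathbb R_+)$.

We have $z\hat k=1-\hat\eta$. Also $\hat k(0)>0$, and $|\hat\eta(z)|<1$ for $z\ne0$ in the closed half-plane. So the theorem applies to $(1+z)\hat k=1+\hat k-\hat\eta$.

The function $(1+z)\hat\eta$ is the transform of the finite measure $c\delta_0+\eta\,dx+d\eta$, where $d\eta$ is taken on $(0,\infty)$. It follows that $z\hat h=\hat\eta/\hat k$ is the transform of a finite measure $c\delta_0-\nu$ with $\nu(\{0\})=0$. As $h$ is right-continuous, $h(x)=c-\nu((0,x])$. The identity $\hat\eta=(c-\hat\nu)\hat k$ gives
$$\eta=ck-\nu*k\quad\text{a.e.},\qquad\nu((0,\infty))=c-1/\hat k(0)<c . \tag{A.7}$$

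If $g\in\mathbb U_{\rm bmo}$, then $|Y[g]|\le C\sum_{j\ge0}k(j)<\infty$. By (A.1), (A.7) and Fubini's theorem,
$$dY[g]_t=\Big(cY[g]_t-\mathbb E_t\int Y[g]_{t+x}\,\nu(dx)-g_t\Big)dt+(Hg)_t\,dB_t+dN_t . \tag{A.8}$$

**(From equilibria to solutions)** Let $\pi\in\mathbb U_{\rm bmo}$ be an equilibrium. Put $Y=Y[\theta\pi]$ and $Z=H(\theta\pi)=\theta/\gamma-\pi$. Then (A.8) reads
$$dY_t=\Big(cY_t-\mathbb E_t\int Y_{t+x}\,\nu(dx)-\frac{\theta_t^2}\gamma+\theta_tZ_t\Big)dt+Z_t\,dB_t+dN_t . \tag{A.9}$$
By Itô's formula,
$$e^{-ct}\mathcal E_{0,t}Y_t+\int_0^te^{-cs}\mathcal E_{0,s}\Big(\frac{\theta_s^2}\gamma+\mathbb E_s\int Y_{s+x}\,\nu(dx)\Big)ds \tag{A.10}$$
is a local martingale. It is a martingale because it is dominated on $[0,T]$ by the integrable variable $C\sup_{s\le T}\mathcal E_{0,s}$. Letting $T\to\infty$ yields (3.3). The map is injective, since $Y$ determines $Z$ and hence $\pi$.

**(From solutions to equilibria)** Let $Y$ be a bounded solution of (3.3). Then (A.10) has a version that is a continuous martingale. Martingale representation and Itô's formula give (A.9) for some $Z$ and $N$.

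Apply Itô's formula to $Y^2$ on $[t,t+1]$, localize, and use $2|\theta YZ|\le\frac12Z^2+C$. This shows that $Z\in\mathbb U_{\rm bmo}$ and that $N$ is square-integrable on bounded intervals.

Put $\pi=\theta/\gamma-Z$ and $\Delta=Y-Y[\theta\pi]$. Fix $t$ and $A\in\mathcal F_t$. By (A.8) and (A.9), the bounded function $\phi(x)=\mathbb E[\mathbf 1_A\Delta_{t+x}]$ satisfies
$$\phi'(x)=c\phi(x)-\int\phi(x+y)\,\nu(dy).$$
Multiply by $k$ and integrate over $(0,\infty)$. Integration by parts turns the left side into $-\phi(0)+\int\eta\phi$. By (A.7), the right side is $\int\eta\phi$. Thus $\phi(0)=0$ for all $t$ and $A$, so $Y=Y[\theta\pi]$. Comparing $B$-integrands gives $Z=H(\theta\pi)$, which is (2.3). ∎

### Proof of Lemma 3.4

Let $U=\mathcal GX$ and fix $\delta>0$. Let $\psi:\mathbb R\to[-1,1]$ be Lipschitz with constant $L$. We test $\mathcal G\mathcal CU$ against a process built from $\psi$.

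**(Short-time regularity of $U$)** Put $r(u)=\int_{u-2\delta}^u\mathbb E|X_s|\,ds$, so that $\int_0^\infty r=2\delta\|X\|$. For $0\le v\le u\le v+2\delta$, the definition of $\mathcal G$ gives
$$\mathbb E\big|U_u-e^{-c(u-v)}\mathcal E_{v,u}U_v\big|\le r(u). \tag{A.11}$$
Let $\varsigma_v$ be the number of modulus one with $\varsigma_vU_v=|U_v|$, taking $\varsigma_v=1$ if $U_v=0$. For every $\kappa>0$, the triangle inequality gives $\big|\varsigma_vU_u-|U_u|\big|\le2|U_u-\kappa U_v|$. Hence
$$\mathbb E\big|\varsigma_vU_u-|U_u|\big|\le2r(u). \tag{A.12}$$

**(The test process)** Call the cell $I_j=[j\delta,(j+1)\delta)$, $j\ge0$, *marked* if
$$\theta\,(B_{(j+1)\delta}-B_{j\delta})<-\theta^2\delta/2 .$$
Put $p_\theta=e^{-\theta^2\delta/8}$. If $B$ has no drift on a cell, the cell is marked with probability at most $p_\theta$. If $B$ has drift $-\theta$ on it, the cell is unmarked with probability at most $p_\theta$.

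Among the cells completed by time $t$, let $I_b$ be the last unmarked one, and let $I_a$ be the last marked one before $I_b$. Set
$$\xi_t=\psi\big((b-a)\delta\big)\,\varsigma_{a\delta},$$
with $\xi_t=0$ if either cell does not exist. Then $\xi$ is progressively measurable and $|\xi|\le1$. By Fubini's theorem,
$$\mathbb E\int_0^\infty\xi_t(\mathcal G\mathcal CU)_t\,dt=\int_0^\infty\!\!\int\!\!\int_0^\infty e^{-cy}\,\mathbb E\big[U_u\,\mathcal E_{u+x,u+x+y}\,\xi_{u+x+y}\big]\,dy\,\nu(dx)\,du . \tag{A.13}$$

**(Estimate of the integrand)** Fix $u\ge\delta$, $x\ge2\delta$ and $y\ge0$. Write $s=u+x$ and $t=s+y$, and let $u\in I_i$ and $s\in I_j$. Then $i\ge1$ and $j\ge i+2$. Let $\Omega'$ be the event that

* $I_{i-1}$ is marked,
* $I_{i+1},\dots,I_{j-1}$ are unmarked, and
* all cells after $I_j$ that are completed by time $t$ are marked.

On $\Omega'$ we have $b\in\{j-1,j\}$ and $a\in\{i-1,i\}$, so $|(b-a)\delta-x|\le2\delta$.

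We bound the complement of $\Omega'$ under the measure $|U_u|\mathcal E_{s,t}\,d\mathbb P$, whose total mass is $\mathbb E|U_u|$. Under this measure, $B$ has no drift on $[u,s]$ and drift $-\theta$ on $[s,t]$. So the second and third requirements fail on a set of mass at most $p_\theta\,\delta^{-1}(x+y)\,\mathbb E|U_u|$.

For the first requirement, take $v=(i-1)\delta$. By (A.11) and Girsanov's theorem, it fails on a set of mass at most
$$r(u)+p_\theta\, e^{-c(u-v)}\mathbb E|U_v|\le2r(u)+p_\theta\,\mathbb E|U_u| .$$

On $\Omega'$ we use (A.12) for the two possible values of $a\delta$, together with the Lipschitz bound for $\psi$. Off $\Omega'$ we use $\big|U_u\xi_t-\psi(x)|U_u|\big|\le2|U_u|$. Together these give
$$\Big|\mathbb E[U_u\mathcal E_{s,t}\xi_t]-\psi(x)\mathbb E|U_u|\Big|\le8r(u)+\chi(x,y)\,\mathbb E|U_u|, \tag{A.14}$$
where
$$\chi(x,y):=2\min\Big\{1,\ L\delta+p_\theta\Big(1+\frac{x+y}\delta\Big)+\mathbf 1_{\{x<2\delta\}}\Big\}.$$
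The left side of (A.14) never exceeds $2\mathbb E|U_u|$. This justifies the minimum and extends (A.14) to $x<2\delta$. It also extends it to $u<\delta$, where $\mathbb E|U_u|\le r(u)$.

**(Conclusion)** Inserting (A.14) into (A.13), we obtain
$$\|\mathcal G\mathcal CU\|\ge\Big(\frac1c\int\psi\,d\nu-\iint e^{-cy}\chi(x,y)\,dy\,|\nu|(dx)\Big)\|U\|-16\Lambda\delta\|X\| .$$
First choose $\psi$ with $\int\psi\,d\nu$ close to $\|\nu\|$. By dominated convergence, the limit of the double integral as $|\theta|\to\infty$ is at most
$$\frac2c\Big(L\delta\|\nu\|+|\nu|\big((0,2\delta)\big)\Big).$$
So we next choose $\delta$ small, and finally $\theta_0$ large. None of these choices depends on $X$. Since $\|U\|\le\|X\|/c$, the lemma follows. ∎

### Proof of Theorem 3.5

On the Banach space of bounded processes, write (3.3) as $Y=F+\mathcal TY$, where
$$(\mathcal TY)_t=\mathbb E_t\int_t^\infty e^{-c(s-t)}\mathcal E_{t,s}\int Y_{s+x}\,\nu(dx)\,ds .$$
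Then $\|F\|_\infty\le\bar\theta^2/(\gamma c)$ and $\|\mathcal T\|\le\Lambda$.

**(i) (Existence and uniqueness)** Let $\mathcal L=(\mathcal T+\mathcal T^2)/2$. We claim that $\|\mathcal L\|\le1-\delta$ for some $\delta>0$ depending only on $\eta$ and $\bar\theta$. This is clear if $\Lambda<1$.

Suppose that $\Lambda=1$. Decompose $\nu=\nu^+-\nu^-$, and accordingly $\mathcal T=\mathcal T_+-\mathcal T_-$. By (A.7), $\nu^-\ne0$, so $\nu^-((0,x_0])>0$ for some $x_0$. The operators $\mathcal T_-$ and $\mathcal T_-^2$ have the form $Y\mapsto\mathbb E_t\int_0^\infty a(t,x)Y_{t+x}\,dx$, with respective kernels
$$a_1(t,x)=\int_{(0,x]}e^{-c(x-y)}\mathcal E_{t,t+x-y}\,\nu^-(dy),\qquad a_2(t,x)=\int_0^xa_1(t,y)\,a_1(t+y,x-y)\,dy .$$

By Doob's inequality, there is $M=M(\bar\theta,x_0)$ such that the event $\{\sup_{x\le4x_0}|\log\mathcal E_{t,t+x}|\le M\}$ has $\mathcal F_t$-conditional probability at least $1/2$. Put $m=e^{-4cx_0-2M}\nu^-((0,x_0])$. On that event, $a_1(t',x)\ge m$ whenever $t'\ge t$, $x\ge x_0$ and $t'+x\le t+4x_0$. Consequently $a_2(t,x)\ge x_0m^2$ there for $x\in[3x_0,4x_0]$.

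The operator $\mathcal M$ with kernel $a_1\wedge a_2$ therefore satisfies
$$\mathcal M1\ge\delta:=\tfrac12x_0\min\{m,\,x_0m^2\}.$$
Now
$$2\mathcal L=\big[\mathcal T_++\mathcal T_+^2+(\mathcal T_-^2-\mathcal M)\big]-\big[(\mathcal T_--\mathcal M)+\mathcal T_+\mathcal T_-+\mathcal T_-\mathcal T_+\big].$$
Both brackets are positive operators. Since $(\mathcal T_++\mathcal T_-)1=1$, their sum maps $1$ to $2-2\mathcal M1\le2-2\delta$. This proves the claim.

As $I-\mathcal L=(I-\mathcal T)(I+\mathcal T/2)$ with commuting factors, (3.3) has the unique bounded solution
$$Y=\sum_{n\ge0}\mathcal L^n(I+\mathcal T/2)F. \tag{A.15}$$
By Lemma 3.3, there is exactly one equilibrium in $\mathbb U_{\rm bmo}$.

**(Finite-horizon limit)** Use a subscript $T$ for the objects associated with $\theta\mathbf 1_{[0,T]}$. The equilibrium of that market vanishes after $T$ by (2.3), so it is $\pi^T$. Let $Y^{(T)}$ be its anticipated gain.

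Say that processes converge *locally* if they are uniformly bounded and converge in $L^\infty([0,T_0]\times\Omega)$ for every $T_0$. The stochastic exponentials of the two markets agree up to time $T$, and the measure $e^{-cy}dy\,|\nu|(dx)$ is finite. Hence $F_T\to F$ locally, and $X^{(T)}\to X$ locally implies $\mathcal T_TX^{(T)}\to\mathcal TX$ locally. So every term of (A.15) converges locally. Since $\delta$ does not depend on $T$, we get $Y^{(T)}\to Y$ locally.

Let $T>T_0$, and let $\varepsilon_T$ be the $L^\infty$ norm of $Y^{(T)}-Y$ on $[0,T_0]$. On this interval, the $B$-integrand of $Y^{(T)}-Y$ is $\pi-\pi^T$. Applying Itô's formula to $(Y^{(T)}-Y)^2$ and using (A.9), we obtain
$$\mathbb E\int_0^{T_0}|\pi^T_t-\pi_t|^2dt\le\varepsilon_T^2+2\varepsilon_T\Big(C+\bar\theta\,\mathbb E\int_0^{T_0}|\pi^T_t-\pi_t|\,dt\Big).$$
Since $\varepsilon_T\to0$, Young's inequality gives the asserted convergence.

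**(ii)** Now $\Lambda>1$. Let $\mathcal A=\mathcal G\mathcal C$ on $L^1$, so that $\|\mathcal A\|\le\Lambda$. We show that the range of $I-\mathcal A$ is a proper closed subspace, and then conclude by duality.

**(Growth of the iterates)** Let $X^0=\mathbf 1_{[0,1]}$. The function $\mathbb E[\mathcal AX^0]=e^{-c\,\cdot}*\nu*X^0$ does not depend on $\theta$, and its Laplace transform is not identically zero. So $\|\mathcal AX^0\|\ge a_0$ for some $a_0\in(0,1]$ independent of $\theta$.

Put $\varepsilon=a_0(\Lambda-1)/2$. By Lemma 3.4 applied to $\mathcal CX$, for all sufficiently large $|\theta|$,
$$\|\mathcal A^2X\|\ge\Lambda\|\mathcal AX\|-\varepsilon\|X\|\qquad\text{for all }X\in L^1. \tag{A.16}$$
In particular, $\|\mathcal AX\|\ge a_0\|X\|$ implies $\|\mathcal A^2X\|\ge\frac{1+\Lambda}2\|\mathcal AX\|$. By induction,
$$\|\mathcal A^nX^0\|\ge a_0\Big(\frac{1+\Lambda}2\Big)^{n-1}\longrightarrow\infty. \tag{A.17}$$

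**(The range is closed)** Let $z\in\mathbb C$ with $|z|=1$, and put $G=X-z\mathcal AX$. Then
$$\|\mathcal AX\|\ge\|X\|-\|G\|,\qquad\|\mathcal A^2X\|\le\|\mathcal AX\|+\Lambda\|G\| .$$
Combining these with (A.16) and $\varepsilon\le(\Lambda-1)/2$ gives
$$\|X\|\le C_0\|(I-z\mathcal A)X\|,\qquad C_0=\frac{2(2\Lambda-1)}{\Lambda-1}. \tag{A.18}$$
Taking $z=1$, we see that $I-\mathcal A$ has closed range.

**(The range is proper)** Suppose that $I-\mathcal A$ is onto. By (A.18) and the method of continuity along the unit circle, $I-z\mathcal A$ is then invertible for every $|z|=1$, with inverse of norm at most $C_0$.

The values of $\mathcal AX$ on $[0,T]$ depend only on those of $X$ on $[0,T]$, and
$$\mathbb E|(\mathcal AX)_t|\le\|\nu\|\int_0^t\mathbb E|X_s|\,ds .$$
Hence $\mathcal A^n$ has norm at most $(\|\nu\|T)^n/n!$ on processes restricted to $[0,T]$. On that interval, therefore,
$$(I-z\mathcal A)^{-1}X^0=\sum_{n\ge0}z^n\mathcal A^nX^0 .$$
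Multiplying by $z^{-n}$ and averaging over the circle gives $\|\mathbf 1_{[0,T]}\mathcal A^nX^0\|\le C_0$ for all $n$ and $T$. This contradicts (A.17).

**(Duality)** By the Hahn–Banach theorem, there is a bounded progressively measurable process $f\ne0$ with
$$\mathbb E\int_0^\infty f_t\,(X-\mathcal AX)_t\,dt=0\qquad\text{for all }X\in L^1 .$$
Since $\mathcal A$ preserves real processes, we may take $f$ real. Define
$$y_t=\mathbb E_t\int_t^\infty e^{-c(s-t)}\mathcal E_{t,s}f_s\,ds .$$
By Fubini's theorem, the preceding identity says that $f_t=\mathbb E_t\int y_{t+x}\,\nu(dx)$. Thus $y$ is bounded, $y\ne0$, and $y=\mathcal Ty$.

Adding multiples of $y$ to the anticipated gain of the myopic policy produces infinitely many bounded solutions of (3.3). By Lemma 3.3, they correspond to distinct equilibria in $\mathbb U_{\rm bmo}$. ∎

### Proof of Corollary 3.6

If $\eta$ is log-convex, then $k(x)/\eta(x)=\int_0^\infty\eta(x+y)/\eta(x)\,dy$ is nondecreasing. So $\eta$ has a decreasing failure rate. Brown [7, Theorem 3] proved that the renewal function of such a distribution is concave. Hence $h$ is nonincreasing and nonnegative, and $\mathrm{TV}(h)\le h(0)=\eta(0)$.

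It remains to show that a policy $\pi\in\mathbb U_\beta$ lies in $\mathbb U_{\rm bmo}$ if and only if $J_t(\pi)$ is uniformly bounded below. If $\pi\in\mathbb U_{\rm bmo}$, then $\mathbb E_t(W_{t+x}-W_t)^2\le C(1+x)^2$, so $J_t$ is uniformly bounded.

Conversely, fix $t$ and put
$$v(x)=\mathbb V_t[W_{t+x}],\qquad Q_t=\int_0^\infty\eta(x)\,\mathbb E_t\pi_{t+x}^2\,dx .$$
Then $Q_t<\infty$ a.s., $v(0)=0$, and
$$v'(x)=2\,\mathrm{Cov}_t(W_{t+x},\theta_{t+x}\pi_{t+x})+\mathbb E_t\pi_{t+x}^2\ge-2\bar\theta^2v(x)+\tfrac12\mathbb E_t\pi_{t+x}^2 .$$
Log-convexity gives $\eta(x+y)\ge\eta(x)\eta(y)/c$. Integrating the differential inequality, we obtain
$$\int_0^\infty\eta(x)v(x)\,dx\ge c_1Q_t,\qquad c_1=\frac1{2c}\int_0^\infty e^{-2\bar\theta^2y}\eta(y)\,dy>0 .$$
Bounding the anticipated gain by Cauchy–Schwarz now yields
$$J_t(\pi)\le\bar\theta\Big(\int_0^\infty\frac{k^2}\eta\Big)^{1/2}Q_t^{1/2}-\frac{\gamma c_1}2Q_t .$$
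A uniform lower bound on $J_t$ therefore gives a uniform upper bound on $Q_t$. Since $\mathbb E_t\int_t^{t+1}\pi_s^2\,ds\le Q_t/\eta(1)$, we conclude that $\pi\in\mathbb U_{\rm bmo}$. ∎
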